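# On Nonlinear Feedback Equilibria of Time-Inconsistent Indefinite LQ Control in Discrete Time: Riccati Criteria and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract:** For time-inconsistent discrete-time stochastic linear-quadratic (LQ) problems with indefinite weights, Li, Ni and Zhang stated that a linear feedback equilibrium exists exactly when certain generalized difference Riccati equations are solvable. We correct this theorem and extend it to Borel feedback strategies of linear growth. The original test is exact if each player's indifference between optimal controls is shared by the earlier players. If this fails only for the second player, a new Riccati-type test is necessary and sufficient. These two results settle every two-period problem, for every admissible noise. The bound of two periods is sharp: for three periods, with symmetric two-point noise and system matrices depending on the initial time, existence is undecidable in fixed dimensions. For seven periods it is undecidable even for the noise-free system $X_{k+1}=X_k+u_k$.

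## 1 Introduction

Put $\mathbb T=\{0,\dots,N-1\}$ and $\mathbb T_t=\{t,\dots,N-1\}$. For an initial time $t\in\mathbb T$, we study the system

$$X^t_{k+1}=A_{t,k}X^t_k+B_{t,k}u_k+(C_{t,k}X^t_k+D_{t,k}u_k)w_k,\qquad X^t_t=x,\quad k\in\mathbb T_t,\tag{1.1}$$

with state in $\mathbb R^n$, control in $\mathbb R^m$, and cost

$$J(t,x;u)=\sum_{k=t}^{N-1}\mathbb E\big[(X_k^t)^TQ_{t,k}X_k^t+u_k^TR_{t,k}u_k\big]+\mathbb E\big[(X_N^t)^TG_tX_N^t\big].\tag{1.2}$$

All matrices are deterministic. The weights are symmetric and may be indefinite. With $\mathcal F_k=\sigma(w_0,\dots,w_k)$ and $\mathcal F_{-1}$ trivial, the scalar noise satisfies

$$\mathbb E(w_k|\mathcal F_{k-1})=0,\qquad \mathbb E(w_k^2|\mathcal F_{k-1})=1,\qquad k\in\mathbb T.\tag{1.3}$$

Let $L^2_{\mathcal F}(k;\mathbb R^m)$ be the space of square-integrable $\mathcal F_{k-1}$-measurable vectors. We write $\mathbf e$ for the first coordinate vector in any dimension.

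**Problem (LQ).** Given $(t,x)$, minimize (1.2) subject to (1.1) over $u_k\in L^2_{\mathcal F}(k;\mathbb R^m)$, $k\in\mathbb T_t$.

Because the data depend on $t$, a plan that is optimal now may be abandoned later. Following Strotz [3], one lets Player $k$ choose $u_k$ using the data indexed by $k$, and looks for an equilibrium.

The closed-loop main result of Li, Ni and Zhang [1, Theorem 3.3] states that a linear feedback equilibrium exists if and only if a set of generalized difference Riccati equations (GDREs) is solvable. Ni, Li, Zhang and Krstic [2] extended the theory to mean-field problems. They also stated that a general feedback equilibrium exists for all initial pairs exactly when a linear one does. Both statements allow singular matrices in the GDREs, and in that case both can fail.

**Example 1.1.** Let $N=2$, $m=n$, $X_{k+1}=X_k+u_k$ and

$$J(0,x;u)=-|u_0|^2+|u_1|^2,\qquad J(1,x;u)=u_1^T(I-\mathbf e\mathbf e^T)u_1 .$$

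Decide whether a feedback equilibrium exists.

*Solution.* Every multiple of $\mathbf e$ is optimal for Player 1. The GDREs select $u_1=0$, which leaves Player 0 with the cost $-|u_0|^2$. Hence they are not solvable.

The rule $u_1=2|X_1|\mathbf e$ is also optimal for Player 1. It gives Player 0 the cost $-|u_0|^2+4|x+u_0|^2$, which is minimized at $u_0=-4x/3$. So an equilibrium exists. For $n=1$, the linear rule $u_1=2X_1$ works equally well. For $n\ge2$, an optimal linear rule of Player 1 has a nontrivial kernel, along which the cost of Player 0 is unbounded below. Thus no linear equilibrium exists. $\square$

The choice among equally good controls, which we call ties, can therefore decide existence. This paper determines how far a Riccati-type theory can account for it. The results are stated in terms of a *critical stage* $k^*\le N-1$, which is computed from the GDREs. Roughly, it is the last stage whose ties matter to an earlier player.

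1. If $k^*=0$, the test of [1] is exact for all Borel strategies of linear growth, and we describe all equilibria (Theorem 2.5).
2. If $k^*=1$, a new finite test is exact (Theorem 2.7). It detects equilibria that the GDREs miss, including those of problems with no linear equilibrium.
3. If $k^*=2$, existence is undecidable, already for $N=3$ with symmetric two-point noise and $t$-dependent system matrices (Theorem 3.1).
4. For $N=7$, existence is undecidable for $X_{k+1}=X_k+u_k$, where only the weights depend on $t$ (Theorem 3.2).

GDREs for time-consistent indefinite problems are due to Ait Rami, Chen and Zhou [4]. For continuous-time equilibria see [5, 6], and for discrete-time open-loop equilibria see [1, 7]. The role of ties in consistent planning was recognized by Peleg and Yaari [8]. Başar [9] found nonlinear equilibria of LQ games by using memory, whereas our strategies depend only on the current state.

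Several ideas used below come from elsewhere. Shared ties are an LQ form of the transference of indifference of Marx and Swinkels [10]. Theorem 2.7 uses the worst-punishment principle of Abreu [11] and the idea of an exact penalty. Reductions from problems on matrix products are standard in control [12], and [13] gives a recent undecidability result for the stability of model predictive control. We know of no earlier undecidability result for equilibria of unconstrained finite-horizon time-inconsistent LQ problems.

Section 2 contains the criteria and Section 3 the undecidability results. Section 4 compares them with [1, 2], Section 5 gives examples, and Section 6 lists open cases. Two longer proofs are in the Appendix.

## 2 Feedback equilibrium strategy and Riccati equations

A *feedback strategy* is a tuple $f=(f_0,\dots,f_{N-1})$ of Borel maps $\mathbb R^n\to\mathbb R^m$ with $|f_k(x)|\le c(1+|x|)$ for some $c$. Let $J_k(\xi,u;f)$ be the cost $J(k,\xi;\cdot)$ of the control given by $u_k=u$ and $u_\ell=f_\ell(X^k_\ell)$ for $\ell>k$.

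**Definition 2.1.** A feedback strategy $f$ is a *feedback equilibrium* if

$$J_k(X^*_k,f_k(X_k^*);f)\le J_k(X_k^*,u;f)\tag{2.1}$$

for all $(t,x)\in\mathbb T\times\mathbb R^n$, $k\in\mathbb T_t$ and $u\in L^2_{\mathcal F}(k;\mathbb R^m)$. Here $X_t^*=x$ and

$$X^*_{k+1}=A_{k,k}X_k^*+B_{k,k}f_k(X_k^*)+\big(C_{k,k}X_k^*+D_{k,k}f_k(X_k^*)\big)w_k .$$

**Remark 2.2.** For linear $f$, this is [1, Definition 3.1]. Taking $t=k$ in (2.1) gives

$$J_k(x,f_k(x);f)=\min_{u\in\mathbb R^m}J_k(x,u;f),\qquad x\in\mathbb R^n.\tag{2.2}$$

Conversely, conditioning on $\mathcal F_{k-1}$ shows that (2.2) implies (2.1) at stage $k$ if $k=0$, if the $w_\ell$ are independent, or if the system is noise-free.

We recall the GDREs of [1]. Set $P_{t,N}=G_t$. For $k=N-1,\dots,0$ and $t\le k$, define

$$\begin{aligned}
q_{t,k}(x,u)&=x^TQ_{t,k}x+u^TR_{t,k}u+(A_{t,k}x+B_{t,k}u)^TP_{t,k+1}(A_{t,k}x+B_{t,k}u)\\
&\quad+(C_{t,k}x+D_{t,k}u)^TP_{t,k+1}(C_{t,k}x+D_{t,k}u),\\
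W_{t,k}&=R_{t,k}+B_{t,k}^TP_{t,k+1}B_{t,k}+D_{t,k}^TP_{t,k+1}D_{t,k},\\
H_{t,k}&=B_{t,k}^TP_{t,k+1}A_{t,k}+D_{t,k}^TP_{t,k+1}C_{t,k},\\
\Phi_k&=-W_{k,k}^\dagger H_{k,k},\qquad x^TP_{t,k}x=q_{t,k}(x,\Phi_kx).
\end{aligned}\tag{2.3}$$

Here $P_{t,k}$ is symmetric and $\dagger$ denotes the Moore–Penrose inverse. Call stage $k$ *solvable* if

$$W_{k,k}\ge0,\qquad W_{k,k}W_{k,k}^\dagger H_{k,k}=H_{k,k}.\tag{2.4}$$

This holds exactly when $q_{k,k}(x,\cdot)$ has a minimizer for every $x$. The set of minimizers is then $\Phi_kx+\ker W_{k,k}$. The GDREs are solvable in the sense of [1] if every stage is solvable.

Let $\Pi_k=I-W_{k,k}^\dagger W_{k,k}$ be the orthogonal projection onto $\ker W_{k,k}$, and put

$$M_{t,k}=\Pi_kW_{t,k}\Pi_k,\qquad L_{t,k}=\Pi_k(H_{t,k}+W_{t,k}\Phi_k).$$

Expanding the quadratic form gives

$$q_{t,k}(x,\Phi_kx+\Pi_kv)=x^TP_{t,k}x+2v^TL_{t,k}x+v^TM_{t,k}v.\tag{2.5}$$

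**Definition 2.3.** Stage $k$ has *shared ties* if $M_{t,k}=0$ and $L_{t,k}=0$ for all $t<k$. The *critical stage* $k^*$ is the largest $k$ such that stages $k,\dots,N-1$ are solvable and stage $k$ does not have shared ties. If there is no such $k$, put $k^*=0$.

For instance, $k^*=0$ if $W_{k,k}$ is invertible for all $k\ge1$, or if the data do not depend on $t$. If $N\le2$, then always $k^*\le1$.

**Lemma 2.4.** Suppose that all stages $\ell>k$ are solvable and have shared ties. Then a feedback strategy $f$ satisfies (2.1) at all these stages if and only if, for all $\ell>k$,

$$f_\ell(x)\in\Phi_\ell x+\ker W_{\ell,\ell},\qquad x\in\mathbb R^n.\tag{2.6}$$

For such $f$, the following hold.

(a) For $t\le k$, the cost incurred by Player $t$ from time $k$ on has conditional expectation $q_{t,k}(X_k^t,u_k)$ given $\mathcal F_{k-1}$.

(b) Condition (2.1) holds at stage $k$ if and only if $f_k(x)$ minimizes $q_{k,k}(x,\cdot)$ for every $x$.

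*Proof.* Assertion (a) gives $J_k(\xi,u;f)=\mathbb E\,q_{k,k}(\xi,u)$, so (a) implies (b). We argue by backward induction. For $k=N-1$, the first assertion is empty and (a) follows from (1.3).

Assume the lemma for $k\ge 1$, and let stage $k$ be solvable with shared ties. By (b), condition (2.1) at stage $k$ is equivalent to (2.6) for $\ell=k$. In that case, (a) and (2.5) show that the conditional cost of Player $t<k$ from time $k$ on is $(X_k^t)^TP_{t,k}X_k^t$. Adding the cost at time $k-1$ and conditioning on $\mathcal F_{k-2}$ gives (a) for $k-1$. $\square$

**Theorem 2.5.** If $k^*=0$, these three assertions are equivalent.

(i) Problem (LQ) has a feedback equilibrium.

(ii) Problem (LQ) has a linear feedback equilibrium.

(iii) Every stage is solvable.

When they hold, the feedback equilibria are exactly the feedback strategies satisfying (2.6) for all $\ell\in\mathbb T$. Each of them gives Player $t$ the cost $x^TP_{t,t}x$ at state $x$.

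*Proof.* If (iii) holds, all stages have shared ties because $k^*=0$. Lemma 2.4 then yields the description of the equilibria and of their costs. In particular $f_k(x)=\Phi_kx$ is an equilibrium, so (iii)⇒(ii)⇒(i).

If (iii) fails, let $k$ be the last unsolvable stage. The later stages are solvable and have shared ties. For some $x$, the function $q_{k,k}(x,\cdot)$ has no minimizer, so Lemma 2.4(b) excludes (i). $\square$

The next corollary covers every positive discount function applied to semidefinite weights, with no invertibility assumption.

**Corollary 2.6.** Suppose that the system matrices do not depend on $t$, and that $Q_{t,k},R_{t,k},G_t$ are positive semidefinite with kernels independent of $t$. Then $k^*=0$, and assertions (i)–(iii) of Theorem 2.5 hold.

*Proof.* By (2.3), all forms $q_{t,k}$ are nonnegative, so every stage is solvable. Let $v\in\ker W_{k,k}$. Consider the trajectory that starts from $0$ at time $k$, with $u_k=v$ and $u_\ell=\Phi_\ell X_\ell$ afterwards. It is the same for all players, and its cost to Player $t$ is $q_{t,k}(0,v)$. This cost vanishes for $t=k$, and hence for all $t<k$ by the assumption on the kernels. Since $q_{t,k}\ge0$, we get $W_{t,k}v=0$ and $H_{t,k}^Tv=0$. Thus $M_{t,k}=0$ and $L_{t,k}=0$. $\square$

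Now let $k^*=1$. In the rest of this section, $A,B,C,D$ are the system matrices with index $(0,0)$, and $M=M_{0,1}$, $L=L_{0,1}$. Define

$$(\bar P,\Lambda)=\begin{cases}\big(P_{0,1}-L^TM^\dagger L,\ (I-M^\dagger M)L\big),&\text{if }M\le0,\\ (P_{0,1},\ I_n),&\text{otherwise.}\end{cases}\tag{2.7}$$

For $M\le0$ this is a maximizing Riccati step. On $\ker\Lambda$, the matrix $\bar P$ gives the largest cost that Player 1 can impose on Player 0 by breaking ties. Off $\ker\Lambda$, that cost is unbounded. Put

$$\bar W=R_{0,0}+B^T\bar PB+D^T\bar PD,\qquad \bar H=B^T\bar PA+D^T\bar PC,$$

$$\mathcal N=\ker(\Lambda B)\cap\ker(\Lambda D),\qquad Y(x,u)=Ax+Bu+(Cx+Du)w_0 .$$

**Theorem 2.7.** If $k^*=1$, these two assertions are equivalent.

(i) Problem (LQ) has a feedback equilibrium.

(ii) The convexity condition

$$h^T\bar Wh\ge0,\qquad h\in\mathcal N,\tag{2.8}$$

holds. Moreover, for every $h\in\mathcal N$ with $h^T\bar Wh=0$ and every $(x,u)\in\mathbb R^{n+m}$,

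$$|Y(0,h)|\,|\Lambda Y(x,u)|=0\ \text{ a.s.}\quad\Longrightarrow\quad h^T(\bar Hx+\bar Wu)=0.\tag{2.9}$$

*Proof.* By Lemma 2.4, $f$ satisfies (2.1) at all stages $k\ge1$ exactly when (2.6) holds for all $\ell\ge1$. In particular $f_1(y)=\Phi_1y+\Pi_1v(y)$, where $v$ is any Borel map of linear growth. For $z=(x,u)$, Lemma 2.4(a) and (2.5) give

$$J_0(z;f)=\bar q(z)+\mathbb E\,\gamma_v(Y(z)),\tag{2.10}$$

where

$$\begin{aligned}\bar q(z)&=x^TQ_{0,0}x+u^TR_{0,0}u+\mathbb E[Y(z)^T\bar PY(z)],\\ \gamma_v(y)&=y^T(P_{0,1}-\bar P)y+2v(y)^TLy+v(y)^TMv(y).\end{aligned}$$

If $M\le0$, completing the square gives

$$\gamma_v(y)=(v(y)+M^\dagger Ly)^TM(v(y)+M^\dagger Ly)+2v(y)^T\Lambda y.\tag{2.11}$$

(i)⇒(ii). On $\ker\Lambda$, the function $\gamma_v$ is bounded above by a constant $c$. This follows from (2.11) if $M\le0$, and otherwise $\ker\Lambda=\{0\}$.

Let $h\in\mathcal N$ and $z=(x,u)$ satisfy the premise of (2.9). Almost surely, either $Y(0,h)=0$, or the whole line $Y(z)+\mathbb RY(0,h)$ lies in $\ker\Lambda$. Hence, for all real $\lambda$,

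$$J_0(x,u+\lambda h;f)\le\bar q(z)+2\lambda h^T(\bar Hx+\bar Wu)+\lambda^2h^T\bar Wh+\mathbb E\max\{c,\gamma_v(Y(z))\}.$$

The last expectation is finite, and the left side is bounded below in $\lambda$ by (2.2). Taking $z=0$, which always satisfies the premise, gives (2.8). If $h^T\bar Wh=0$, the coefficient of $\lambda$ must vanish, which is (2.9).

(ii)⇒(i). Let $\kappa>0$. If $M\le0$, take

$$v(y)=-M^\dagger Ly+\frac\kappa2|y|\frac{\Lambda y}{|\Lambda y|},$$

where the last term is zero on $\ker\Lambda$. Otherwise, choose $\nu$ with $\nu^TM\nu=1$ and take

$$v(y)=\Big(\sqrt{\kappa|y|^2+(\nu^TLy)^2}-\nu^TLy\Big)\nu .$$

Both maps are Borel with linear growth, and both give $\gamma_v(y)=\kappa|y||\Lambda y|$. In the first case this follows from (2.11) and $M\Lambda=M^\dagger\Lambda=0$. So (2.10) becomes

$$F_\kappa(z)=\bar q(z)+\kappa\,\mathbb E\big[|Y(z)|\,|\Lambda Y(z)|\big].\tag{2.12}$$

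Appendix A shows that, under (ii) and for large $\kappa$, the function $F_\kappa(x,\cdot)$ has a minimizer $f_0(x)$ that is Borel and of linear growth in $x$. Taking $f_\ell(x)=\Phi_\ell x$ for $\ell\ge2$ completes the equilibrium. $\square$

**Remark 2.8.** Condition (ii) is a finite test in linear algebra. Under (2.8), the vectors $h$ in (2.9) form a subspace. If the support of $w_0$ has at least three points, the premise of (2.9) means

$$Bh=Dh=0\qquad\text{or}\qquad\Lambda(Ax+Bu)=\Lambda(Cx+Du)=0.$$

If it has two points, the premise says that one of the two factors vanishes at each of them. In either case, (2.9) asks that a bilinear form vanish on at most four products of subspaces. For $\Lambda=0$, the test reduces to $\bar W\ge0$ and $\bar W\bar W^\dagger\bar H=\bar H$.

## 3 Undecidability of the existence of a feedback equilibrium

We now show that no algorithmic criterion covers the next value of $k^*$.

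**Theorem 3.1.** Let the $w_k$ be independent with $\mathbb P(w_k=1)=\mathbb P(w_k=-1)=1/2$. No algorithm decides, from rational matrices in (1.1) and (1.2), whether Problem (LQ) has a feedback equilibrium. This holds even when $N=3$, $n=20$, $m=10$, $k^*=2$ and $\dim\ker W_{2,2}=1$.

**Theorem 3.2.** Let the system be $X_{k+1}=X_k+u_k$, with $N=7$ and $n=m=23$. No algorithm decides, from rational weights in (1.2), whether Problem (LQ) has a feedback equilibrium.

Every instance constructed below has either a Lipschitz equilibrium or no equilibrium. Both theorems therefore remain true if only Lipschitz strategies are admitted. The reductions start from the following known result.

**Lemma 3.3** (Cassaigne, Halava, Harju and Nicolas [14]). It is undecidable whether some nonempty product of two given $9\times9$ integer matrices, with repetitions allowed, has a zero in its upper left corner.

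Let $S_1,S_2\in\mathbb Z^{d\times d}$ and $b\in\mathbb Z^d$ with $\mathbf e^Tb\ne0$. For a word $\sigma=i_1\cdots i_j$ over $\{1,2\}$, write $|\sigma|=j$ and $S_\sigma=S_{i_j}\cdots S_{i_1}$. The empty word gives the identity. Call $(S_1,S_2,b)$ *zero-free* if $\mathbf e^TS_\sigma b\neq0$ for all $\sigma$. By Lemma 3.3, this property is undecidable for $d=9$ and $b=\mathbf e$.

Put $p=d+1$ and write $y=(\tau,\eta)\in\mathbb R\times\mathbb R^d$. Choose a rational $\rho>0$ such that the matrices $U_i=\rho\,\mathrm{diag}(1,S_i)$ have norm at most $1/2$, and define $U_\sigma$ in the same way as $S_\sigma$. Set

$$y^\circ=(1,b),\qquad\Gamma(y)=\eta_1^2-\tau^2/4,\qquad\Delta(y)=8|\eta-\tau b|^2.$$

Then $\Delta(y^\circ)=0$. Also, $\Gamma(U_\sigma y^\circ)<0$ whenever $\mathbf e^TS_\sigma b=0$.

We shall use the following fact several times:

$$\alpha\ge0\text{ and }\beta\text{ Lipschitz},\quad 2\beta^2\le\alpha^2\quad\Longrightarrow\quad\sqrt{\alpha^2-\beta^2}\text{ is Lipschitz}.\tag{3.1}$$

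Indeed, on the convex cone $\sqrt2|\beta|\le\alpha$, the gradient of $\sqrt{\alpha^2-\beta^2}$ has norm at most $\sqrt3$ away from the origin.

**Lemma 3.4.** If $(S_1,S_2,b)$ is zero-free, there is a $C^1$ function $\varphi:\mathbb R^p\to[0,\infty)$ with $\varphi(0)=0$ such that

$$\varphi(y)\ge\varphi(U_1y)+\varphi(U_2y),\qquad g_1:=\Gamma+\varphi\ge0,\qquad g_2:=\Delta-\varphi\ge0.\tag{3.2}$$

The maps $\sqrt\varphi$, $\sqrt{g_i}$ and $\nabla g_i$ have a Lipschitz constant $c_0\ge1$ that depends only on $b$.

*Proof.* Let $\psi(y)=(\tau^2-\eta_1^2)_+^2/(\tau^2+\eta_1^2)$, with value $0$ when $\tau=\eta_1=0$. In polar coordinates on the $(\tau,\eta_1)$-plane, $\psi=r^2(\cos2\vartheta)_+^2$. Thus $\sqrt\psi$ and $\nabla\psi$ have an absolute Lipschitz constant $c$. Moreover,

$$(|\tau|-|\eta_1|)_+^2\le\psi(y)\le2(|\tau|-|\eta_1|)_+^2.\tag{3.3}$$

Define $\varphi(y)=\sum_\sigma\psi(U_\sigma y)$, summing over all words. Since $\sum_\sigma\|U_\sigma\|^2\le\sum_j2^j4^{-j}=2$, the series converges, and $\sqrt\varphi$ and $\nabla\varphi$ are $2c$-Lipschitz. The identity $\varphi=\psi+\varphi\circ U_1+\varphi\circ U_2$ gives the first inequality in (3.2).

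By (3.3), $\varphi+\eta_1^2\ge\tau^2/2$. Hence $g_1\ge0$, and (3.1) applies with $\alpha^2=\varphi+\eta_1^2$ and $\beta=\tau/2$.

Each $\mathbf e^TS_\sigma b$ is a nonzero integer, so

$$|\tau|-|\mathbf e^TS_\sigma\eta|\le|\tau\,\mathbf e^TS_\sigma b|-|\mathbf e^TS_\sigma\eta|\le|S_\sigma(\eta-\tau b)|.$$

By (3.3), $\psi(U_\sigma y)\le2\cdot4^{-|\sigma|}|\eta-\tau b|^2$. Summing gives $\varphi\le\Delta/2$. Hence $g_2\ge0$, and (3.1) applies with $\alpha^2=\Delta$ and $\beta^2=\varphi$. Finally, $\nabla\Gamma$ and $\nabla\Delta$ are linear maps determined by $b$. $\square$

*Proof of Theorem 3.1.* Take $N=3$, $n=2p$ and $m=p$. All matrices not listed below are zero. The system is given by

$$B_{0,0}=B_{1,1}=\frac12\begin{bmatrix}I\\I\end{bmatrix},\qquad D_{0,0}=D_{1,1}=\frac12\begin{bmatrix}I\\-I\end{bmatrix},$$

$$A_{0,1}+C_{0,1}=\mathrm{diag}(U_1,I),\qquad A_{0,1}-C_{0,1}=\mathrm{diag}(U_2,0).$$

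The weights are given by

$$u^TR_{0,0}u=\Gamma(U_1u)+\Gamma(U_2u)+\Delta(u),\qquad u^TR_{1,1}u=-\Gamma(u)-\Delta(u),$$

$$R_{0,2}=-4\mathbf e\mathbf e^T,\qquad R_{1,2}=2\mathbf e\mathbf e^T,\qquad R_{2,2}=I-\mathbf e\mathbf e^T.$$

Stage 2 is solvable, $\ker W_{2,2}=\mathbb R\mathbf e$, and $M_{1,2}\neq0$. Thus $k^*=2$.

If Player 1 uses $u\in\mathbb R^p$, then $X_2^1$ equals $(u,0)$ or $(0,u)$, according to the sign of $w_1$. If Player 0 uses $u$, the four values of $(w_0,w_1)$ lead to

$$X_2^0=(U_1u,0),\quad(U_2u,0),\quad(0,u),\quad(0,0).$$

For any strategy $f$, put $v=\mathbf e^Tf_2$ and

$$\varphi_1(y)=v(y,0)^2-\Gamma(y),\qquad\varphi_2(y)=\Delta(y)-v(0,y)^2.$$

Then

$$\begin{aligned}J_1(x,u;f)&=\varphi_1(u)-\varphi_2(u),\\ J_0(x,u;f)&=\varphi_2(u)-\varphi_1(U_1u)-\varphi_1(U_2u)-v(0,0)^2.\end{aligned}\tag{3.4}$$

We claim that an equilibrium exists if and only if $(S_1,S_2,b)$ is zero-free. With $d=9$ and $b=\mathbf e$, this proves the theorem.

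*The zero-free case.* Take $f_0=f_1=0$ and

$$f_2(y,y')=\big(\sqrt{g_1(y)}+\sqrt{g_2(y')}\big)\mathbf e .$$

This strategy is Lipschitz and is optimal for Player 2. It gives $\varphi_1=\varphi_2=\varphi$ and $v(0,0)=0$. By (3.2) and (3.4), $J_1\equiv0$ and $J_0(x,u;f)\ge0=J_0(x,0;f)$. So $f$ is an equilibrium by Remark 2.2.

*The other case.* Suppose that $\mathbf e^TS_{\sigma^*}b=0$ and that $f$ is an equilibrium. The word $\sigma^*$ is nonempty. Both functions in (3.4) are bounded below, so for some constant $c$ and all $y$,

$$\varphi_1(y)\ge\varphi_2(y)-c,\qquad\varphi_2(y)\ge\varphi_1(U_1y)+\varphi_1(U_2y)-c.\tag{3.5}$$

For $r>|\sigma^*|$, let $\mathcal C$ consist of $\sigma^*$ and all words of length $r$ that do not begin with $\sigma^*$. Since $\Gamma(y)\le|y|^2$, we can fix $r$ so large that

$$\sum_{\sigma\in\mathcal C}\Gamma(U_\sigma y^\circ)\le\Gamma(U_{\sigma^*}y^\circ)+2^{-r}|y^\circ|^2<0.$$

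The set $\mathcal C$ is the set of leaves of a finite tree in which every inner node $\sigma$ has the two children $\sigma1$ and $\sigma2$. Apply (3.5) at the inner nodes, and use $\varphi_2\le\Delta$ and $\varphi_1\ge-\Gamma$. This gives

$$0\ge\varphi_2(\lambda y^\circ)\ge\sum_{\sigma\in\mathcal C}\varphi_1(\lambda U_\sigma y^\circ)-c'\ge-\lambda^2\sum_{\sigma\in\mathcal C}\Gamma(U_\sigma y^\circ)-c',$$

with $c'$ independent of $\lambda$. The right side tends to $+\infty$ as $\lambda\to\infty$, a contradiction. $\square$

The proof of Theorem 3.2 is in Appendix B.

## 4 Comparison

The sufficiency half of [1, Theorem 3.3] is valid for all data. The proof of necessity solves $W_{k,k}\Phi_k+H_{k,k}=0$ by the Moore–Penrose inverse and discards the other solutions. By (2.5), those solutions can change the costs of earlier players. Theorem 2.5 shows that nothing is lost when $k^*=0$, even for nonlinear strategies. Under that hypothesis it confirms both the theorem of [1] and, for the present model, the equivalence in [2]. When $k^*=1$, both can fail, and Theorem 2.7 gives the exact condition for a feedback equilibrium.

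Linear and general strategies also differ in two further ways. First, the costs of a linear strategy depend on the noise only through (1.3). The existence of a general equilibrium can depend on the law of the noise, as Example 5.2 shows.

Second, a linear equilibrium is a solution of finitely many polynomial equations and inequalities. One runs (2.3) with unknown gains $\Phi_k$ and imposes $W_{k,k}\ge0$ and $W_{k,k}\Phi_k+H_{k,k}=0$. Its existence is therefore decidable for every $N$, by Tarski's decision procedure for the real field [15]. For general strategies, Theorem 3.1 excludes every algorithmic criterion. Example 5.3 also excludes every finite algebraic one.

These phenomena require some $W_{k,k}$ to be singular. They concern exactly the case for which the generalized inverse enters the Riccati equations.

## 5 Examples

**Example 5.1.** Let $N=2$, $n=m=1$, $X_{k+1}=X_k+u_k$, $J(1,x;u)=0$ and

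$$J(0,x;u)=ru_0^2-2u_1^2+X_2^2.$$

Here $P_{0,1}=1$, $W_{0,0}=r+1$ and $H_{0,0}=1$, so the GDREs are solvable exactly when $r>-1$. On the other hand, $M=-1$ and $L=1$. Hence $k^*=1$, $\Lambda=0$, $\bar P=2$, $\bar W=r+2$ and $\bar H=2$. By Theorem 2.7, an equilibrium exists exactly when $r>-2$.

**Example 5.2.** Let $N=2$ and $n=m=2$. With superscripts denoting coordinates, let the system be

$$X_1=\big((1+w_0)u_0^1,\ (1-w_0)u_0^2\big),\qquad X_2=X_1+u_1.$$

The only nonzero weights are

$$R_{0,0}=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad G_0=-Q_{0,1}=-R_{0,1}=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

Then $k^*=1$, $M=\bar P=\bar H=0$, $\Lambda=G_0$ and $\bar W=R_{0,0}$. The space $\mathcal N$ is spanned by $h=(0,1)$, and

$$h^T\bar Wh=0,\qquad h^T\bar Wu=u^1,\qquad|Y(0,h)|\,|\Lambda Y(x,u)|=|1-w_0|\,|1+w_0|\,|u^1|.$$

By Theorem 2.7, an equilibrium exists if and only if $\mathbb P(|w_0|=1)<1$. So one exists for Gaussian noise, and none exists for symmetric two-point noise.

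No noise admits a linear or affine equilibrium, since that strategy would also be an equilibrium for symmetric two-point noise. Player 1 is indifferent among all controls. The conclusion is therefore the same if optimality is required only along the equilibrium trajectory, as in [2].

**Example 5.3.** In the proof of Theorem 3.1, take

$$S_1=S_2=\begin{bmatrix}1&-2\\0&1\end{bmatrix},\qquad b=(\theta,1).$$

This gives a problem with $N=3$, $n=6$ and $m=3$ whose data are polynomials in $\theta$. We have $\mathbf e^TS_\sigma b=\theta-2|\sigma|$. For a positive integer $\theta$, an equilibrium therefore exists if and only if $\theta$ is odd.

It follows that the set of real data admitting an equilibrium is not semialgebraic. In particular, it cannot be described by a fixed finite number of matrix sums, products, Moore–Penrose inverses, equalities and semidefiniteness conditions.

## 6 Conclusion

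For Borel strategies of linear growth, finite Riccati-type tests decide the existence of a feedback equilibrium whenever $k^*\le1$, and hence whenever $N\le2$. In the model (1.1)–(1.3), neither bound can be raised.

The three-period reduction uses two-point noise and $t$-dependent system matrices. For Gaussian noise, or for system matrices independent of $t$, we have a finite test for $N\le2$ and undecidability for $N=7$. The horizons $3\le N\le6$ are left open for these two subclasses.

## Appendix

### A. Completion of the proof of Theorem 2.7

Assume (2.8) and (2.9). We show that (2.12) has a Borel minimizer of linear growth when $\kappa$ is large. By (2.8),

$$\mathcal Z=\{(0,h):h\in\mathcal N,\ h^T\bar Wh=0\}$$

is a subspace of $\mathbb R^{n+m}$. Let $\omega$ be the symmetric bilinear form of $\bar q$, so that $\omega((0,h),(x,u))=h^T(\bar Hx+\bar Wu)$.

By (1.3), the law $\mu$ of $w_0$ has at least two support points. If it has exactly two, let $\mu_1,\mu_2$ be its two atoms. Otherwise let $\mu_1=\mu_2=\mu/2$. In both cases $\mu=\mu_1+\mu_2$. Regard $Y(z)$ as an affine function of $w_0$, and put

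$$a_i(z)=\|Y(z)\|_{L^2(\mu_i)},\quad b_i(z)=\|\Lambda Y(z)\|_{L^2(\mu_i)},\quad\beta_i(z,z')=\int|Y(z)|\,|\Lambda Y(z')|\,d\mu_i .$$

The functions $a_i$ and $b_i$ are seminorms. There is $\delta>0$ such that

$$\delta\,a_i(z)b_i(z')\le\beta_i(z,z')\le a_i(z)b_i(z').\tag{A.1}$$

The upper bound is the Cauchy–Schwarz inequality, and it is an equality for an atom. Now suppose that $\mu_i$ has at least three support points. A nonzero affine function vanishes at no more than one point. Hence $\int|Y||Y'|\,d\mu_i>0$ for all nonzero affine $Y,Y'$, and compactness of the unit spheres gives the lower bound.

*Step 1.* There is a constant $c_1$ such that

$$|\omega(\zeta,z)|\le c_1\sum_{i=1}^2a_i(\zeta)b_i(z),\qquad\zeta\in\mathcal Z,\ z\in\mathbb R^{n+m}.\tag{A.2}$$

Choose a basis $\{\zeta_r\}$ of $\mathcal Z$ that contains bases of both $\mathcal Z\cap\ker a_1$ and $\mathcal Z\cap\ker a_2$. Choose a basis $\{z_s\}$ of $\mathbb R^{n+m}$ that contains bases of both $\ker b_1$ and $\ker b_2$. Such bases exist for any two subspaces.

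If $\omega(\zeta_r,z_s)\ne0$, then (2.9) and (A.1) give an index $i$ with $a_i(\zeta_r)b_i(z_s)\ne0$. The coordinate functional of $\zeta_r$ then vanishes on $\mathcal Z\cap\ker a_i$, so it is bounded by a multiple of $a_i$. Likewise, the coordinate functional of $z_s$ is bounded by a multiple of $b_i$. Expanding $\omega$ in the two bases proves (A.2).

*Step 2.* Let $\kappa\ge4c_1/\delta$, $z\in\mathbb R^{n+m}$ and $\zeta\in\mathcal Z$. We claim that $F_\kappa(z+\zeta)\ge F_\kappa(z)$ provided that

$$\text{for each }i,\qquad a_i(\zeta)=0\quad\text{or}\quad a_i(\zeta)\ge(4/\delta)\,a_i(z).\tag{A.3}$$

Since $\bar q(\zeta)=0$ and $\Lambda Y(\zeta)=0$, (A.2) gives

$$F_\kappa(z+\zeta)-F_\kappa(z)\ge\sum_{i=1}^2\Big\{\kappa\big[\beta_i(z+\zeta,z)-\beta_i(z,z)\big]-2c_1a_i(\zeta)b_i(z)\Big\}.$$

If $a_i(\zeta)=0$, the $i$th term vanishes. Otherwise, use $\beta_i(z+\zeta,z)\ge\beta_i(\zeta,z)-\beta_i(z,z)$ and (A.1). The $i$th term is then at least

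$$b_i(z)\big[(\kappa\delta-2c_1)a_i(\zeta)-2\kappa a_i(z)\big]\ge\kappa b_i(z)\big[\tfrac\delta2a_i(\zeta)-2a_i(z)\big]\ge0.$$

*Step 3.* There is a constant $c_2$, independent of $\kappa\ge 4c_1/\delta$, with the following property. For all $z$ and all $\zeta\in\mathcal Z$, some $\zeta'\in\mathcal Z$ satisfies

$$|\zeta'|\le c_2|z|,\qquad F_\kappa(z+\zeta')\le F_\kappa(z+\zeta).\tag{A.4}$$

In this step, $c$ denotes constants independent of $z$, $\zeta$ and $\kappa$. For $I\subset\{1,2\}$, let $\zeta_I$ be the component of $\zeta$ orthogonal to the subspace $\{\xi\in\mathcal Z:a_i(\xi)=0\text{ for }i\in I\}$. Then $\zeta_\emptyset=0$, $a_i(\zeta-\zeta_I)=0$ for $i\in I$, and $|\zeta_I|\le c\sum_{i\in I}a_i(\zeta)$.

Start with $I=\emptyset$. We enlarge $I$ while keeping $a_i(\zeta)\le c|z|$ for $i\in I$, and hence $|\zeta_I|\le c|z|$. If some $j\notin I$ satisfies

$$a_j(\zeta-\zeta_I)<(4/\delta)\,a_j(z+\zeta_I),$$

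then $a_j(\zeta)\le c|z|$, and we add $j$ to $I$. After at most two additions, the pair $(z+\zeta_I,\ \zeta-\zeta_I)$ satisfies (A.3). Step 2 gives (A.4) with $\zeta'=\zeta_I$.

*Step 4.* Consider the closed cone

$$\mathcal K=\{z+\zeta:\ z\in\mathcal Z^\perp,\ \zeta\in\mathcal Z,\ |\zeta|\le c_2|z|\}.$$

It contains every $(x,0)$ and meets $\mathcal Z$ only at $0$. By (A.4), restricting $(x,u)$ to $\mathcal K$ does not change $\inf_uF_\kappa(x,u)$.

Let $z=(0,u)\in\mathcal K$ with $|u|=1$. If the expectation in (2.12) vanishes at $z$, then $\Lambda Y(z)=0$ a.s., so $u\in\mathcal N$. Since $z\notin\mathcal Z$, (2.8) then gives $\bar q(z)>0$. Thus the open sets $\{F_\kappa>0\}$, which increase with $\kappa$, cover the compact set of all such unit vectors $z$. Fix $\kappa\ge 4c_1/\delta$ so large that $F_\kappa>0$ on this set.

The function $F_\kappa$ is continuous and homogeneous of degree two. Hence

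$$\{(x,u)\in\mathcal K:\ F_\kappa(x,u)\le F_\kappa(x,0)\}$$

is a closed cone that meets $\{x=0\}$ only at the origin. On this cone, $|u|\le c_3|x|$ for some $c_3$. It follows that $\inf_uF_\kappa(x,u)$ is attained in the ball $|u|\le c_3|x|$.

Finally, a continuous function minimized over a continuous correspondence with nonempty compact values has a Borel selection of minimizers [16, Theorem 18.19]. Such a selection is the required $f_0$. $\square$

### B. Proof of Theorem 3.2

Use the notation of Section 3 with $d=9$, $p=10$ and $b=\mathbf e$. Fix an integer $K\ge4c_0^2$, where $c_0$ is the constant of Lemma 3.4. It is the same for all $S_1,S_2$. Write

$$X_k=(y_k,y_k',r_k),\qquad u_k=(a_k,a_k',s_k),$$

both in $\mathbb R^p\times\mathbb R^p\times\mathbb R^3=\mathbb R^{23}$. Define

$$\begin{aligned}h_i(y,y',\alpha,\alpha')&=4\alpha'+K|y-U_iy'|^2-\alpha,\qquad i=1,2,\\ h_3(y,y',\alpha,\alpha')&=4\alpha+K|y-y'|^2-\alpha'.\end{aligned}$$

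The cost $I_k$ of Player $k$ is given by

$$\begin{aligned}
I_6&=0,\qquad I_5=|a_5'|^2+|s_6|^2,\qquad I_4=|a_4|^2+|s_5|^2,\\
I_j&=h_j\big(y_4,\ y_4',\ KI_4-\Gamma(y_4),\ \Delta(y_4')-KI_5\big)-(s_4^j)^2,\qquad j=1,2,3,\\
I_0&=-|u_1|^2-|u_2|^2-|u_3|^2-|a_4'|^2,
\end{aligned}$$

where $s_4^j$ is the $j$th coordinate of $s_4$. Each cost has the form (1.2), with rational weights computable from $S_1,S_2$. By Lemma 3.3, it suffices to show that an equilibrium exists exactly in the zero-free case. By Remark 2.2, we may work with (2.2).

*An equilibrium forces the zero-free case.* Let $f$ be an equilibrium. Every player can reach every next state. The minimal cost of Player 4 at $(y,y',r)$ is therefore

$$\min_{\tilde X=(\tilde y,\tilde y',\tilde r)}\big\{|\tilde y-y|^2+|s_5(\tilde X)|^2\big\}=:d_1(y)^2,$$

where $s_5(\tilde X)$ is the last block of $f_5(\tilde X)$. Thus $d_1(y)$ is the distance from $(y,0)$ to a fixed nonempty set, and $d_1$ is 1-Lipschitz. In the same way, the minimal cost of Player 5 is $d_2(y')^2$ for a 1-Lipschitz function $d_2$. Put

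$$\varphi_1=Kd_1^2-\Gamma,\qquad\varphi_2=\Delta-Kd_2^2.$$

For $j\le3$, the cost $I_j$ is a function of $X_{j+1}$ alone when the later players follow $f$. Player $j$ can choose $X_{j+1}$ freely and attains a minimum, so this function is bounded below.

Fix $y,y'$ and follow $f$ from $X_1=(\lambda y,\lambda y',0)$, with $\lambda\to\infty$. The lower bound on $I_0$ shows that $u_1,u_2,u_3$ and $a_4'$ stay bounded. Hence $y_4=\lambda y+O(1)$, and both $y_4'$ and $y_5'$ equal $\lambda y'+O(1)$. Along this trajectory, $I_4=d_1(y_4)^2$ and $I_5=d_2(y_5')^2$. The Lipschitz property gives

$$KI_4-\Gamma(y_4)=\varphi_1(\lambda y)+O(\lambda),\qquad\Delta(y_4')-KI_5=\varphi_2(\lambda y')+O(\lambda).$$

Use the lower bound on $I_i$ with $y=U_iy'$ for $i=1,2$, and the lower bound on $I_3$ with $y=y'$. For each fixed $y'$, we obtain

$$\varphi_1(\lambda U_iy')\le4\varphi_2(\lambda y')+O(\lambda),\qquad\varphi_2(\lambda y')\le4\varphi_1(\lambda y')+O(\lambda).$$

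Since $\varphi_2(\lambda y^\circ)\le0$, induction on $|\sigma|$ gives $\varphi_1(\lambda U_\sigma y^\circ)\le O(\lambda)$ for every nonempty word $\sigma$. But $\varphi_1(\lambda U_\sigma y^\circ)\ge-\lambda^2\Gamma(U_\sigma y^\circ)$. So $\Gamma(U_\sigma y^\circ)\ge0$, and hence $\mathbf e^TS_\sigma b\neq0$.

*The zero-free case has an equilibrium.* Take $\varphi,g_1,g_2$ from Lemma 3.4 and put $V_i=g_i/K$. Then $\nabla V_i$ is 1-Lipschitz and $\sqrt{V_i}$ is $\frac12$-Lipschitz. In particular, $|\nabla V_i|^2\le V_i$.

We first write $V_i$ as a Moreau envelope [17]. By the contraction principle, $Z_i(y)=y-\frac12\nabla V_i(y)$ is a bijection of $\mathbb R^p$ with a Lipschitz inverse. Define $\chi_i$ by

$$\chi_i(Z_i(y))=\sqrt{V_i(y)-\tfrac14|\nabla V_i(y)|^2}.$$

It is Lipschitz by (3.1). For all $y$ and $\tilde y$,

$$|Z_i(\tilde y)-y|^2+\chi_i(Z_i(\tilde y))^2=V_i(\tilde y)+\nabla V_i(\tilde y)^T(y-\tilde y)+|y-\tilde y|^2\ge V_i(y),$$

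with equality at $\tilde y=y$. Therefore

$$\min_a\big\{|a|^2+\chi_i(y+a)^2\big\}=V_i(y),\quad\text{attained at }a=-\tfrac12\nabla V_i(y).\tag{B.1}$$

Next, (3.2) gives $\sqrt{\varphi(y)}\le\sqrt{\varphi(y')}+c_0|y-U_iy'|$. Squaring this, and arguing in the same way for $\varphi(y')$, we get

$$2\varphi(y)\le4\varphi(y')+K|y-U_iy'|^2,\qquad2\varphi(y')\le4\varphi(y)+K|y-y'|^2.$$

By (3.1), the functions

$$\pi_j(y,y')=\sqrt{h_j(y,y',\varphi(y),\varphi(y'))},\qquad j=1,2,3,$$

are well defined and Lipschitz. Put $\pi=(\pi_1,\pi_2,\pi_3)$. At the state $(y,y',r)$, define $f_0=f_1=f_2=f_3=0$ and

$$f_4=\big(-\tfrac12\nabla V_1(y),\,0,\,\pi(y,y')\big),\qquad f_5=\big(0,\,-\tfrac12\nabla V_2(y'),\,\chi_1(y)\mathbf e\big),\qquad f_6=\big(0,\,0,\,\chi_2(y')\mathbf e\big).$$

Player 6 is indifferent. By (B.1), Players 5 and 4 act optimally. From any $X_4$, the strategy gives $I_4=V_1(y_4)$ and $I_5=V_2(y_4')$, so

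$$KI_4-\Gamma(y_4)=\varphi(y_4),\qquad\Delta(y_4')-KI_5=\varphi(y_4').$$

By the choice of $\pi$, Players 1, 2 and 3 have cost zero whatever control they use. The same holds for Player 0. Hence $f$ is a Lipschitz feedback equilibrium. $\square$
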